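# Tight Utility Bounds for Event-Level Private Federated TD Learning with Small Constant Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the federated TD(λ) algorithm of Zeng, Lin, Yang and Liu, states are public, costs are private, and a master broadcasts a model at every step. We determine how closely the broadcasts can follow the non-private iterates when the step-size $\alpha$ is small and constant, features have norm at most one, and each single cost is protected by $\mu$-Gaussian differential privacy with fixed $\mu<2$. Let $\Delta$ be the worst-case one-step effect of a cost, and let $\nu=\alpha(1-\gamma)/(1-\gamma\lambda)$. On every fixed irreducible chain with a unit-norm feature, every mechanism has root mean square loss $\Omega(\Delta\ln(1/\nu)/\mu)$ as $\alpha\to0$. Conversely, if $\alpha\le(1-\gamma\lambda)^{3/2}(1-\gamma)^{1/2}/16$, an online algorithm has loss at most $(1+o(1))\Delta\ln(1/\nu)/(\pi\mu)$ on every trajectory. This bound does not depend on the number of broadcasts, the dimension, the mixing time or the conditioning of the features. Its constant is optimal in the worst case up to the factor $1-\mu^2/4$. The single trajectory is essential: for tabular TD(0) with transitions in arbitrary order, the optimal worst-case loss is $\Theta(\Delta\ln(1/\alpha)/(\mu\sqrt{1-\gamma}))$.

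**Index Terms**—TD learning, federated learning, differential privacy, lower bounds, correlated noise

## 1 Introduction

Temporal difference (TD) learning evaluates a policy from a stream of transitions and costs. When several agents share an environment, all of them may see the transitions, while each wishes to hide its own costs. Zeng, Lin, Yang and Liu [1] study this situation. Their master agent averages the workers' TD(λ) parameters, adds independent Gaussian noise, and broadcasts the result. They measure utility loss by the difference between the private and non-private value estimates.

The noise variance prescribed in [1, Theorem 3] is proportional to the number $T$ of iterations. The loss bound in [1, Theorem 4] has a factor $\sqrt K$, where $K$ is the number of features, and no lower bound is given. This paper asks for the smallest loss that any private master can achieve. We use the neighboring relation in the proof of [1, Lemma 7], where one cost of one agent changes.

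With one state, TD learning computes an exponentially decaying sum, and the private release of such sums is well studied. With more states, a cost reaches later iterates through products of matrices that vary in time, do not commute, and need not be contractions. We show that, along a single trajectory, none of this makes the problem harder to leading order than the one-state case.

There are three contributions. The asymptotic statements are for fixed $\mu<2$ and $\alpha\to0$.

- **A lower bound on every irreducible chain (Theorem 1).** If the largest feature norm is one, a loss of order $\alpha\ln(1/\alpha)$ is unavoidable. This holds even for biased, nonlinear mechanisms that know all states and costs in advance.
- **A matching online algorithm (Theorem 2).** Under a step-size condition that involves only $\gamma$ and $\lambda$, the master attains this order forever. It uses one scalar Gaussian per step, with correlations adapted to the observed states. In the worst case, the leading constants of the two bounds differ by the factor $1-\mu^2/4$.
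- **A tight separation (Theorem 3).** If tabular TD(0) may process transitions in any order, the optimal worst-case loss grows as $(1-\gamma)^{-1/2}$ instead of $\ln\frac1{1-\gamma}$.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4, 5 and 6 prove the three theorems. Section 7 compares our algorithm with that of [1], and Section 8 concludes.

## 2 Related Works

Private policy evaluation was studied in [2], and reward privacy for Q-learning in [3]. Releasing every iterate is a problem of continual observation [4]. For counting, the square-root factorization has error proportional to $\frac1\pi\ln T+O(1)$ [5]. Lower bounds of the right order for arbitrary mechanisms appear in [6], and with the full dependence on $(\epsilon,\delta)$ in [7]. Square-root factorizations are also known for time-invariant filters [8] and decaying sums [9]. These works already account for the order of the loss on the one-state chain. They do not cover the time-varying recursions considered here.

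The closest result on learning is due to Choquette-Choo et al. [10]. Among Toeplitz noise correlations, they find the optimal squared error $\Theta(\alpha^2\ln^2(1/\alpha))$ for scalar mean estimation. For regression with independent Gaussian inputs, their upper and lower bounds differ by $\ln^2(1/(\alpha\lambda_{\min}))$, where $\lambda_{\min}$ is the least eigenvalue of the input covariance. They aim to protect whole gradients, which is a stronger requirement than ours. With public states, we remove the dependence on $\lambda_{\min}$ and on the sampling law, and we show that the remaining logarithm is necessary for all mechanisms.

General online factorization [11] applies to our problem, but its guarantee loses powers of $\ln T$. Some growing loss is unavoidable for general workloads [12].

Our proofs borrow several ideas. Lemma 1 combines the Hilbert-matrix test for triangular truncation [13] with a correlation argument in the style of tracing attacks [14]. Potential arguments on arbitrary sequences were used for a modified TD(λ) in [15]. The identity behind Lemma 2 is a pathwise analogue of the Dirichlet-form identity in [16], and we use it as a storage function in the sense of [17]. Lemma 3 is an elementary relative of von Neumann's inequality. Variance is accumulated over the levels of a tree in [7], [12], and a reverse-time walk is used to analyze asynchronous TD in [18].

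## 3 Problem Formulation

There are $N$ workers with weights $c^i>0$ summing to one, and $c_{\max}=\max_ic^i$. The state set is finite, and each state has a feature vector $\phi(s)\in\mathbb R^K$ with $\|\phi(s)\|\le1$. Unlabeled norms are Euclidean or operator norms. Fix $\gamma\in(0,1)$ and $\lambda\in[0,1]$.

The trajectory $s_0,s_1,\dots$ and the initial parameters are public. Worker $i$ receives costs $r_t^i\in[-R,R]$. Write $\phi_t=\phi(s_t)$, $z_{-1}=0$, and
$$z_t=\gamma\lambda z_{t-1}+\phi_t,\qquad A_t=z_t(\gamma\phi_{t+1}-\phi_t)^\top,\qquad B_t=I+\alpha A_t .$$
In [1, Algorithm 1], the master broadcasts $\theta_t=\sum_ic^i\theta_t^i$ and the workers compute
$$\theta^i_{t+1}=\theta_t+\alpha(A_t\theta_t^i+r_t^iz_t).\tag{1}$$
With $r_t=\sum_ic^ir_t^i$, averaging gives
$$\theta_{t+1}=B_t\theta_t+\alpha r_tz_t.\tag{2}$$
Set
$$Z=\frac1{1-\gamma\lambda},\qquad \Delta=2Rc_{\max}\alpha Z,\qquad \nu=\alpha(1-\gamma)Z .$$
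Then $\|z_t\|\le Z$, $\|A_t\|\le2Z$ and $\nu\le\alpha$.

For a given trajectory, a *mechanism* is a randomized map from the cost array $(r_t^i)$ to broadcasts $(\hat\theta_t)$. Two arrays are *neighbors* if they differ in one entry.

**Definition 1** ([19]). *A mechanism is $\mu$-Gaussian differentially private ($\mu$-GDP) if, for all neighbors and all $T$, a single randomized map sends $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ to the two laws of $(\hat\theta_t)_{t\le T}$.*

This is equivalent to the testing definition in [19], by Blackwell's theorem. It implies $(\epsilon,\delta)$-privacy with $\epsilon=\mu^2/2+\mu\sqrt{2\ln(1/\delta)}$. Adding $\mathcal N(0,\sigma^2I)$ to a vector of Euclidean sensitivity at most $\mu\sigma$ is $\mu$-GDP.

**Definition 2.** *For $p\in\{1,2\}$, the utility loss on the given trajectory is*
$$L_p=\sup_{(r^i_t),\,t,\,s}\Big(\mathbb E\,\big|\phi(s)^\top(\hat\theta_t-\theta_t)\big|^p\Big)^{1/p}.$$

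The expected absolute loss used in [1] corresponds to $p=1$, and $L_1\le L_2$. Throughout, $q=1-\mu^2/4$.

## 4 Lower Bound on the Utility Loss

**Theorem 1.** *Fix $\mu\in(0,2)$.*

*(1) On the one-state chain with $\phi=1$, every $\mu$-GDP mechanism satisfies*
$$L_2\ge(q-o(1))\,\frac{\Delta}{\pi\mu}\ln\frac1\nu\qquad(\nu\to0),$$
*where the $o(1)$ term depends only on $\nu$ and $\mu$.*

*(2) Fix $\gamma$, $\lambda$, an irreducible chain, and features with $\max_s\|\phi(s)\|=1$. Let $\chi=1$ if some state with a unit-norm feature has a self-loop, and let $\chi=(1-\gamma\lambda)/(1+\gamma\lambda)$ otherwise. For almost every trajectory, every $\mu$-GDP mechanism satisfies*
$$L_2\ge(q-o(1))\,\chi\,\frac{\Delta}{\pi\mu}\ln\frac1\nu\qquad(\alpha\to0),$$
*where the $o(1)$ term does not depend on the mechanism.*

*Both bounds hold for $L_1$ with $q^2/4$ in place of $q$.*

**Remark 1.** We have $\chi=1$ for TD(0) on every irreducible chain. We also have $\chi=1$ for every $\lambda$ when all transition probabilities are positive, as in the experiments of [1].

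The proof rests on a bound for triangular matrices that needs only entrywise information. For $m\ge2$, let $\ell=\lceil\ln m\rceil$ and
$$\Lambda_m=\frac{\ln(m/\ell)-2}{\pi\mu/2+\sqrt{\pi/\ell}}=(2+o(1))\frac{\ln m}{\pi\mu}\qquad(m\to\infty).$$

**Lemma 1.** *Let $\mu\in(0,2)$, and let $W$ be an $m\times m$ lower triangular matrix with $0<w\le W_{jk}\le\bar w$ for $j\ge k$. Let $x$ be uniform on $\{\pm1\}^m$, and let $Y\in\mathbb R^m$ be $\mu$-GDP with respect to flipping one sign of $x$. Then $e=Y-Wx$ satisfies*
$$\Big(\tfrac1m\mathbb E\|e\|^2\Big)^{1/2}\ge qw\Lambda_m,\qquad \max_j\mathbb E|e_j|\ge\tfrac14q^2w\Lambda_m-\bar w .$$

**Proof.** We may assume that $\Lambda_m>0$ and that the moment being bounded is finite. Put $\hat x_k=\mathbb E[x_k\mid Y,x_{-k}]$. Given $x_{-k}$, the output is distributed as a randomized function of $V=\mu x_k/2+\xi$, where $\xi\sim\mathcal N(0,1)$. Since $\mathbb E[x_k\mid V]=\tanh(\mu V/2)$, Jensen's inequality gives
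$$\mathbb E\hat x_k^2\le\mathbb E\big[x_k\tanh(\mu V/2)\big]=\mathbb E\tanh(\mu^2/4+\mu\xi/2)\le\mu^2/4.\tag{3}$$
The last step holds because $\tanh$ is odd and 1-Lipschitz.

Define $H_{jk}=(j-k)/((j-k)^2+\ell^2)$. The Fourier series
$$2\sum_{d\ge1}\frac{d\sin d\tau}{d^2+\ell^2}=\pi\,\frac{\sinh\ell(\pi-\tau)}{\sinh\ell\pi}\qquad(0<\tau<2\pi)$$
shows that the symbol of this Toeplitz matrix has modulus at most $\pi$. Hence $\|H\|\le\pi$. Also $\mathbb E\|Hx\|^2=\|H\|_F^2\le2m\sum_{d\ge1}(d^2+\ell^2)^{-1}\le m\pi/\ell$. Together with (3), this gives
$$\big(\mathbb E\|H(\hat x-x)\|^2\big)^{1/2}\le\sqrt m\,\big(\pi\mu/2+\sqrt{\pi/\ell}\big).\tag{4}$$
The entries of $H$ below the diagonal are positive, and
$$\sum_{j>k}H_{jk}=\sum_{d=1}^m\frac{(m-d)d}{d^2+\ell^2}\ge m\sum_{d=\ell}^m\frac1{d+\ell}-m\ge m\Big(\ln\frac m\ell-2\Big).\tag{5}$$

Fix $j,k$ and write $e_j=a-W_{jk}x_k$, where $a$ is a function of $(Y,x_{-k})$. Given these variables, $x_k=\pm1$ with probabilities $(1\pm\hat x_k)/2$. So, for any function $\psi$,
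$$\mathbb E\big[\psi(e_j)(\hat x_k-x_k)\mid Y,x_{-k}\big]=\frac{1-\hat x_k^2}{2}\big(\psi(a+W_{jk})-\psi(a-W_{jk})\big).\tag{6}$$
This is zero for $j<k$. If $\psi$ is the identity and $j>k$, its expectation is at least $qw$. Thus $\mathbb E[e^\top H(\hat x-x)]\ge qw\sum_{j>k}H_{jk}$. The first claim follows from (4), (5) and the Cauchy–Schwarz inequality.

For the second claim, let $L=\max_j\mathbb E|e_j|$ and $M=2L/q+2\bar w$. Let $\psi$ clip its argument to $[-M,M]$. The right side of (6) is then nonnegative, and it equals $(1-\hat x_k^2)W_{jk}$ when $|a|\le M-\bar w$. By Markov's inequality, this event fails with probability at most $q/2$. So (6) has expectation at least $qw/2$ for $j>k$. The same argument now gives $M\ge qw\Lambda_m/2$, which implies the claim. □

**Proof of Theorem 1.** Choose a state $s$, times $t_1<\dots<t_m$, and fixed signs $\varsigma_k$. Give an agent of weight $c_{\max}$ the cost $R\varsigma_kx_k$ at time $t_k$, and set all other costs to zero. By (2), $\phi(s)^\top\theta_{t_j+1}$ equals a public constant plus $(Wx)_j$. Here $W$ is lower triangular, with
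$$W_{jk}=Rc_{\max}\alpha\,\varsigma_k\,\phi(s)^\top B_{t_j}B_{t_j-1}\cdots B_{t_k+1}z_{t_k}\qquad(j\ge k),$$
and an empty product is the identity. The worst-case loss is at least the loss averaged over $x$. It therefore suffices to choose the times and apply Lemma 1.

(1) Here $z_t\uparrow Z$ and $B_t\in[1-\nu,1]$. Take $\varsigma_k=1$ and $m=\lfloor1/(\nu\ln(1/\nu))\rfloor$ consecutive times, late enough that $z_t\ge(1-\nu)Z$. We may use $w=(1-\nu)^m\Delta/2=(1-o(1))\Delta/2$ and $\bar w=\Delta/2$. Since $\ln m\sim\ln(1/\nu)$, the bounds follow.

(2) Let $b=\gamma\lambda$. Let $s$ have a unit-norm feature, and a self-loop if possible. We claim that, almost surely, for every $\chi'\in(0,\chi)$ the times with $|\phi(s)^\top z_t|\ge\chi'Z$ have positive lower density.

Whenever $s_t=s$, we have $\phi(s)^\top z_t-b\,\phi(s)^\top z_{t-1}=1$. One of these two inner products therefore has modulus at least $1/(1+b)$. If $s$ has a self-loop, then $j$ consecutive visits to $s$ give $\phi(s)^\top z_t\ge(1-2b^j)Z$. The claim follows in both cases from the ergodic theorem.

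Take all such times below $n=\lfloor1/(\alpha\ln(1/\alpha))\rfloor$, and let $\varsigma_k$ be the sign of $\phi(s)^\top z_{t_k}$. Then $\ln m\sim\ln(1/\nu)$. Each matrix product in $W$ is within $e^{2\alpha Zn}-1=o(1)$ of the identity. So we may use $w=(\chi'-o(1))\Delta/2$ and $\bar w=(1+o(1))\Delta/2$. Apply Lemma 1 and let $\chi'\uparrow\chi$. □

**Remark 2.** Privacy enters only through (3). Any $(\epsilon,\delta)$-indistinguishable pair of laws is a post-processing of the experiment that reveals the sign with probability $\delta$ and otherwise applies $\epsilon$-randomized response [20]. This gives $\mathbb E\hat x_k^2\le\delta+\tanh^2(\epsilon/2)$. So the lower bounds in Theorems 1 and 3 also hold for $(\epsilon,\delta)$-private mechanisms, with $\mu=\sqrt{\epsilon^2+4\delta}$, whenever this lies in $(0,2)$. We do not claim the optimal dependence on $\delta$.

## 5 Federated TD(λ) with Trajectory-Adapted Noise

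This section uses one assumption, which places no condition on the trajectory.

**Assumption 1.** $0<\alpha\le\frac1{16}(1-\gamma\lambda)^{3/2}(1-\gamma)^{1/2}$.

### 5.1 The Algorithm

The master perturbs the aggregated cost. The noise is correlated so that later perturbations cancel earlier ones after the TD dynamics have acted on them. Define
$$Q_t=\gamma z_tz_t^\top-\gamma\lambda\,z_{t-1}z_{t-1}^\top,\qquad G_t=I-\alpha Q_t,$$
$$\Gamma=Z\sqrt{1+4\alpha Z},\qquad g_t=z_t/\Gamma,\qquad h_t=B_t^\top G_{t+1}g_t .$$
Let $C$ be the strictly lower triangular matrix that acts on a scalar sequence $y$ by
$$x_0=0,\qquad (Cy)_t=h_t^\top x_t,\qquad x_{t+1}=B_tx_t+g_t\big(y_t-(Cy)_t\big).\tag{7}$$
Let $f_j=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-\zeta)^{-1/2}$, and put
$$F=\sum_{j\ge0}f_jC^j,\qquad \kappa=1+\frac1\pi\ln\Big(1+\frac2\nu\Big),\qquad\sigma=\frac{2Rc_{\max}\sqrt\kappa}{\mu}.$$
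Each entry of $F$ is a finite sum, and $(I-C)F^2=I$. Row $t$ of $C$ and of $F$ depends only on $s_0,\dots,s_{t+1}$.

**Algorithm 1.** Private Federated TD(λ) with Trajectory-Adapted Noise

Set $\hat\theta_0=\theta_0$ and $\hat\theta_0^i=\theta_0^i$. For $t=0,1,\dots$:

1. The master broadcasts $\hat\theta_t$.
2. Worker $i$ uploads $\hat\theta_{t+1}^i=\hat\theta_t+\alpha(A_t\hat\theta_t^i+r_t^iz_t)$, as in (1).
3. The master recovers $\alpha r_tz_t=\sum_ic^i\hat\theta^i_{t+1}-\hat\theta_t-\alpha A_t\sum_ic^i\hat\theta_t^i$.
4. It draws an independent $\xi_t\sim\mathcal N(0,1)$ and computes $u_t=\sigma[(I-C)F\xi]_t$.
5. It sets $\hat\theta_{t+1}=B_t\hat\theta_t+\alpha r_tz_t+\alpha u_tz_t$.

As in [1], the master is trusted and the guarantee concerns its broadcasts. Iteration $t$ takes time polynomial in $t$, $K$ and $N$.

### 5.2 Privacy and Utility Analysis

**Theorem 2.** *Under Assumption 1, for every $\mu>0$ and every trajectory, Algorithm 1 is $\mu$-GDP and*
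$$L_2\le(1+5\alpha Z)\,\frac\Delta\mu\Big(1+\frac1\pi\ln\Big(1+\frac2\nu\Big)\Big).$$

**Remark 3.** Assumption 1 implies $\alpha Z^2\le1/16$, so $\alpha Z\le\sqrt\alpha/4$. Let $L^*$ be the optimal $L_2$ loss in the worst case over features and trajectories. For fixed $\mu<2$, Theorems 1 and 2 give
$$1-\frac{\mu^2}4-o(1)\ \le\ \frac{\pi\mu\,L^*}{\Delta\ln(1/\nu)}\ \le\ 1+o(1)\qquad(\alpha\to0),$$
uniformly over all $\gamma,\lambda$ that satisfy Assumption 1. The same two bounds hold almost surely on each fixed instance of Theorem 1(2) with $\chi=1$.

Two lemmas prepare the proof. The first shows that each TD step damps the direction in which the new cost enters. Write $\|\theta\|_t^2=\theta^\top G_t\theta$.

**Lemma 2.** *Under Assumption 1, $\|G_t-I\|\le4\alpha Z\le1/4$ and $\|g_t\|_{t+1}\le1$. Moreover, for all $\theta$,*
$$\|B_t\theta\|_{t+1}^2\le\|\theta\|_t^2-\frac\nu2(h_t^\top\theta)^2 .$$

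**Proof.** Put $b=\gamma\lambda$, $\omega=(1-\gamma)(1-b)$ and $a=\alpha Z/\sqrt\omega$. Assumption 1 says that $a\le1/16$. Since $b\le\gamma$, we have $Z\le1/\sqrt\omega$, and so $\alpha Z\le\alpha Z^2\le a$. Expanding $z_t$ gives
$$Q_t=\gamma\phi_t\phi_t^\top+\gamma b(\phi_tz_{t-1}^\top+z_{t-1}\phi_t^\top)-b(1-\gamma b)z_{t-1}z_{t-1}^\top .$$
As $1-\gamma b\le2(1-b)$, we get $\|Q_t\|\le1+4bZ\le4Z$. This proves the bounds on $G_t$ and $g_t$.

Fix $\theta$. Let $v_-,v,v_+$ be its inner products with $z_{t-1},z_t,z_{t+1}$. Then $B_t\theta=\theta+\alpha lz_t$, where
$$l=(\gamma\phi_{t+1}-\phi_t)^\top\theta=\gamma(v_+-v)-b(v-v_-)-\omega v .$$
Set $D=\gamma(v_+-v)^2+b(v-v_-)^2+2\omega v^2$. Expanding the squares gives
$$2vl=\theta^\top(Q_{t+1}-Q_t)\theta-D.\tag{8}$$
By Cauchy–Schwarz, $l^2\le(\gamma+b+\omega/2)D\le2D$. Next,
$$z_t^\top Q_{t+1}\theta=\gamma(z_t^\top z_{t+1})(v_+-v)+\big(\gamma z_t^\top\phi_{t+1}-b(1-\gamma)\|z_t\|^2\big)v .$$
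The last bracket has modulus at most $2Z$. Hence the square of this expression is at most $(Z^4+2Z^2/\omega)D\le3Z^2D/\omega$. The quantities $E=-\alpha z_t^\top Q_{t+1}\theta$ and $\eta=\alpha\|z_t\|_{t+1}^2$ therefore satisfy
$$|E|\le a\sqrt{3D},\qquad 0\le\eta\le5a/4 .$$
Using (8),
$$\|B_t\theta\|_{t+1}^2-\|\theta\|_t^2=\alpha(-D+2lE+\eta l^2)\le-\alpha D\big(1-(2\sqrt6+\tfrac52)a\big)\le-\frac{\alpha D}2 .$$
On the other hand,
$$\Gamma|h_t^\top\theta|=|v+E+\eta l|\le\sqrt{\frac D{2\omega}}+\big(\sqrt3+\tfrac54\sqrt2\big)a\sqrt D\le\sqrt{\frac D\omega}.$$
Thus $\alpha D\ge\alpha\omega\Gamma^2(h_t^\top\theta)^2$, and $\alpha\omega\Gamma^2\ge\alpha\omega Z^2=\nu$. □

The second lemma replaces the Fourier analysis that is available in the time-invariant case.

**Lemma 3.** *Let $M$ be a finite strictly lower triangular matrix with $\|M\|\le\rho$. For any real numbers $a_j$, every row and every column of $\sum_{j\ge0}a_jM^j$ has squared norm at most $\sum_{j\ge0}a_j^2\rho^{2j}$.*

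**Proof.** Since $M$ is nilpotent, we may assume that only finitely many $a_j$ are nonzero. Let $\mathbf e$ be the $k$th basis vector, and let $v_j=\sum_{i\ge j}a_iM^{i-j}\mathbf e$. Then $v_j=a_j\mathbf e+Mv_{j+1}$. The second summand is supported on coordinates larger than $k$, so it is orthogonal to $\mathbf e$. Hence $\|v_j\|^2\le a_j^2+\rho^2\|v_{j+1}\|^2$. Iterating bounds the column $v_0$. For rows, transpose $M$ and reverse the order of the coordinates. □

**Proof of Theorem 2.** Fix $T\ge1$ and restrict $C$, $F$ and all scalar sequences to the indices $0,\dots,T-1$. Let $\rho=(1+\nu/2)^{-1/2}$. In (7), write $o_t=(Cy)_t=g_t^\top G_{t+1}B_tx_t$. Lemma 2 gives
$$\|x_{t+1}\|_{t+1}^2\le\|x_t\|_t^2-\tfrac\nu2o_t^2+2o_t(y_t-o_t)+(y_t-o_t)^2=\|x_t\|_t^2+y_t^2-\rho^{-2}o_t^2 .$$
Summing over $t$,
$$\rho^2\|x_T\|_T^2+\|Cy\|^2\le\rho^2\|y\|^2.\tag{9}$$
In particular, $\|C\|\le\rho$. Since $f_j^2\le1/(\pi j)$ for $j\ge1$, we also have
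$$\sum_{j\ge0}f_j^2\rho^{2j}\le1+\frac1\pi\ln\frac1{1-\rho^2}=\kappa .$$

*Privacy.* The broadcasts up to time $T$ are a public function of
$$r+u=(I-C)F\,(Fr+\sigma\xi).$$
By Lemma 3, the columns of $F$ have norm at most $\sqrt\kappa$. So $Fr$ has sensitivity at most $2Rc_{\max}\sqrt\kappa=\mu\sigma$, and the broadcasts are $\mu$-GDP.

*Utility.* Fix a vector $\phi$ with $\|\phi\|\le1$. Since $x_T$ is linear in $y$, there is a vector $p$ with $p^\top y=\rho\sqrt{1-4\alpha Z}\,\phi^\top x_T$ for all $y$. Lemma 2 gives $(p^\top y)^2\le\rho^2\|x_T\|_T^2$. By (9), the strictly lower triangular matrix
$$M=\begin{pmatrix}C&0\\p^\top&0\end{pmatrix}$$
has norm at most $\rho$. The last row of $\sum_jf_jM^{j+1}$ is $(p^\top F,0)$. Lemma 3 therefore gives $\|p^\top F\|\le\rho\sqrt\kappa$.

Now take $y=\sigma F\xi$, so that $u=y-Cy$. Comparing (7) with (2) and step 5 shows that $\hat\theta_T-\theta_T=\alpha\Gamma x_T$. Hence $\phi^\top(\hat\theta_T-\theta_T)$ is a centered Gaussian with standard deviation at most
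$$\frac{\alpha\Gamma\sigma\sqrt\kappa}{\sqrt{1-4\alpha Z}}=\sqrt{\frac{1+4\alpha Z}{1-4\alpha Z}}\;\frac{\Delta\kappa}\mu\le(1+5\alpha Z)\frac{\Delta\kappa}\mu .$$
The last step uses $\alpha Z\le1/16$. □

**Remark 4.** The workers' models are almost as accurate as the broadcast. Their errors satisfy
$$\hat\theta_{t+1}^i-\theta_{t+1}^i=\hat\theta_t-\theta_t+\alpha A_t(\hat\theta_t^i-\theta_t^i).$$
The proof above covers every vector $\phi$ in the unit ball. By induction, its bound holds for each worker after division by $1-2\alpha Z$.

## 6 Transitions in Arbitrary Order

Identity (8) telescopes because each transition starts where the previous one ended. We now show that Theorem 2 fails without this property.

Take $\lambda=0$, standard basis vectors as features, and $\alpha\le1$, so that $\Delta=2Rc_{\max}\alpha$. Replace the trajectory by any public sequence of transitions $(s_t,s_t')$, as when stored transitions are replayed. Update $t$ changes only the coordinate $s_t$:
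$$\theta_{t+1}(s_t)=(1-\alpha)\theta_t(s_t)+\alpha\big(r_t+\gamma\theta_t(s_t')\big).\tag{10}$$
These iterates are bounded by $\max\{\|\theta_0\|_\infty,R/(1-\gamma)\}$ for every order, so the next lower bound does not come from instability.

**Theorem 3.** *(1) Fix $\mu\in(0,2)$. For all small $\alpha$ and every $\gamma\in(0,1)$, there is a finite sequence of transitions of a finite irreducible aperiodic chain on which every $\mu$-GDP mechanism satisfies*
$$L_2\ge(q-o(1))\,\frac{\Delta\ln(1/\alpha)}{18\,\mu\sqrt{1-\gamma}}\qquad(\alpha\to0).$$
*The $o(1)$ term depends only on $\alpha$ and $\mu$.*

*(2) For all $\mu>0$ and $\alpha\in(0,1]$, there is an online $\mu$-GDP mechanism that satisfies, on every sequence of transitions,*
$$L_2\le\frac{2\Delta}{\mu\sqrt{1-\gamma}}\Big(1+\frac1\pi\ln\frac1\alpha\Big).$$

**Remark 5.** Take $\alpha=1-\gamma\to0$, which eventually satisfies Assumption 1. In units of $\Delta/\mu$, the optimal worst-case loss is $\Theta(\ln\frac1\alpha)$ along trajectories and $\Theta(\alpha^{-1/2}\ln\frac1\alpha)$ in arbitrary order. The number of states in the example is exponential in $1/(1-\gamma)$.

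**Proof of Theorem 3.** (1) The construction nests many triangular problems so that their squared errors add. Let
$$d=\Big\lceil\frac1{2(1-\gamma)}\Big\rceil,\qquad m=\Big\lfloor\frac1{\alpha\ln(1/\alpha)}\Big\rfloor .$$
Bernoulli's inequality gives $\gamma^{d-1}\ge1/2$. Choose $n$ so large that $(1-(1-\alpha)^n)^d\ge1-\alpha$.

The states are the words of length less than $d$ over $\{1,\dots,2m\}$, together with an extra state $\partial$. A nonempty word moves to its parent, obtained by deleting the last letter. The empty word moves to $\partial$, and $\partial$ moves to a uniformly random state. This chain is irreducible and aperiodic.

The order of updates is produced by visiting the empty word. A *visit* to $v$ first updates $v$ $n$ times. It then does the following for $j=1,\dots,2m$:

- If $j>m$, it updates $v$ once more. This is *marked* update number $j-m$ of $v$.
- If the word $vj$ is a state, it visits $vj$. Otherwise it records the current value of $\theta(v)$ as the *query* named $vj$.

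At marked update $k$ of $v$, give an agent of weight $c_{\max}$ the cost $Rx_{v,k}$. The $x_{v,k}$ are independent uniform signs, and all other costs are zero.

No proper ancestor of a state is updated while that state is being visited. So, after its first $n$ updates, its value depends on its parent's current value with coefficient at least $\gamma(1-(1-\alpha)^n)$.

Fix a state $v$ and $j\le m$. Queries that begin with $vj$ do not depend on the signs $x_v$. A query that begins with $v$ followed by the letter $m+j$ does not depend on $x_{v,k}$ for $k>j$. For $k\le j$, it depends on $x_{v,k}$ with coefficient at least
$$\frac\Delta2(1-\alpha)^{m-1}\gamma^{d-1}\big(1-(1-\alpha)^n\big)^{d-1}\ge\frac\Delta4(1-\alpha)^m=:w .$$

Let $\bar e(v)$ be the mechanism's error averaged over all queries that begin with $v$, and write $\bar e(v,j)=\bar e(vj)$. Condition on all signs except $x_v$. The vector $\big(\bar e(v,m+j)-\bar e(v,j)\big)_{j\le m}$ then has the form $Y-Wx_v$ required by Lemma 1. Hence
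$$\frac1{2m}\sum_{j=1}^{2m}\mathbb E\big(\bar e(v,j)-\bar e(v)\big)^2\ge\frac1{4m}\sum_{j=1}^m\mathbb E\big(\bar e(v,m+j)-\bar e(v,j)\big)^2\ge\frac{(qw\Lambda_m)^2}4.\tag{11}$$

Along the prefixes of a uniformly random query, $\bar e$ is a martingale that ends at the error on that query. Its $d$ increments are orthogonal, and (11) bounds each of their second moments from below. Therefore
$$L_2\ge\frac{\sqrt d}2\,qw\Lambda_m\ge(q-o(1))\frac{\Delta\ln(1/\alpha)}{4\sqrt2\,\pi\mu\sqrt{1-\gamma}},$$
and $4\sqrt2\,\pi<18$.

(2) Put $\rho=1-\alpha$, $\kappa'=1+\frac1\pi\ln\frac1\alpha$ and $\sigma'=2Rc_{\max}\sqrt{\kappa'}/\mu$. Write $(1-\rho\zeta)^{1/2}=\sum_ia_i\zeta^i$. Number the updates of each state $s$ by $k=0,1,\dots$. At update $(s,k)$, add the noise
$$u_{s,k}=\sigma'\sum_{i=0}^ka_i\,\xi_{s,k-i}$$
to the aggregated cost, where the $\xi_{s,k}$ are independent standard Gaussians. The inverse filter has coefficients $f_j\rho^j$, whose squares sum to at most $\kappa'$. Privacy follows as in Theorem 2.

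To bound the error at a given state and time, start a backward walk at the latest update of that state. From update $t$, the walk moves as follows:

- With probability $1-\alpha$, it moves to the previous update of $s_t$.
- With probability $\alpha\gamma$, it *jumps* to the latest update of $s'_t$ before $t$.
- Otherwise it stops. It also stops if the required update does not exist.

Let $p_s(k)\in[0,1]$ be the probability that the walk visits $(s,k)$, extended by zero to all $k\in\mathbb Z$. Unrolling (10) shows that the error equals $\alpha\sum_{s,k}p_s(k)u_{s,k}$.

The jumps cut the walk into runs, each consisting of consecutive updates of one state. The expected number of runs is at most $1/(1-\gamma)$, and their expected total length is at most $1/(\alpha(1-\gamma))$. Shifting a run by $j$ changes its indicator in at most $2\min\{j,\text{length}\}$ places. Since $p_s(k)\in[0,1]$, it follows that
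$$\sum_{s,k}p_s(k)^2\le\frac1{\alpha(1-\gamma)},\qquad\sum_{s,k}\big(p_s(k+j)-p_s(k)\big)^2\le\frac{2\min\{j,1/\alpha\}}{1-\gamma}.\tag{12}$$

By Parseval's identity, the variance of the error is at most
$$\frac{\alpha^2\sigma'^2}{2\pi}\sum_s\int_0^{2\pi}|1-\rho e^{\mathrm i\tau}|\,\Big|\sum_kp_s(k)e^{\mathrm ik\tau}\Big|^2d\tau .$$
The Fourier series of $|\sin(\tau/2)|$ gives
$$|1-\rho e^{\mathrm i\tau}|\le\alpha+|1-e^{\mathrm i\tau}|=\alpha+\frac4\pi\sum_{j\ge1}\frac{|1-e^{\mathrm ij\tau}|^2}{4j^2-1}.$$
Combining this with (12) and $4j^2-1\ge3j^2$, the variance is at most
$$\frac{\alpha^2\sigma'^2}{1-\gamma}\Big(1+\frac8{3\pi}\sum_{j\ge1}\frac{\min\{j,1/\alpha\}}{j^2}\Big)\le\frac{\alpha^2\sigma'^2}{1-\gamma}\Big(1+\frac8{3\pi}\Big(3+\ln\frac1\alpha\Big)\Big)\le\frac{4\alpha^2\sigma'^2\kappa'}{1-\gamma}.$$
The error has mean zero, so substituting $\sigma'$ gives the claim. □

## 7 Performance Comparison

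The improvement over [1] cannot be obtained by recalibrating its independent noise.

**Proposition 1.** *Run [1, Algorithm 2] indefinitely on the one-state chain with $\phi=1$, a constant step-size with $\nu\le1$, and any fixed noise variance $\sigma_0^2$. If its broadcasts are $\mu$-GDP, then $L_2\ge\Delta/(\mu\sqrt{2\nu})$.*

**Proof.** Let $\bar\theta_t$ be the weighted average of the workers' parameters. The algorithm broadcasts $\hat\theta_t=\bar\theta_t+u_t$, with independent $u_t\sim\mathcal N(0,\sigma_0^2)$, and
$$\bar\theta_{t+1}=\hat\theta_t+\alpha A_t\bar\theta_t+\alpha r_tz_t .$$
So $\bar\theta_t$ is determined by the earlier broadcasts and costs. To distinguish two neighbors that differ at time $t$, an observer can compute
$$\hat\theta_{t+1}-\hat\theta_t-\alpha A_t\bar\theta_t\sim\mathcal N(\alpha r_tz_t,\sigma_0^2).$$
Since $z_t\to Z$, privacy forces $\sigma_0\ge\Delta/\mu$.

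Finally, $\bar\theta_{t+1}-\theta_{t+1}=B_t(\bar\theta_t-\theta_t)+u_t$ with $B_t\ge1-\nu$. The limiting variance of this error is at least $\sigma_0^2/(1-(1-\nu)^2)\ge\sigma_0^2/(2\nu)$. The broadcast adds independent noise to it. □

For example, take $\gamma=0.99$, $\lambda=0$ and $\alpha=0.005$. Independent noise then loses at least $100\,\Delta/\mu$ on the one-state chain. By Theorem 2, Algorithm 1 loses less than $4.5\,\Delta/\mu$ on every trajectory of every chain.

## 8 Conclusion

For small constant step-sizes satisfying Assumption 1, the optimal worst-case loss of event-level private federated TD(λ) is asymptotically $\Delta\ln(1/\nu)/(\pi\mu)$, up to the factor $1-\mu^2/4$. The dependence on the number of iterations and the number of features can be removed entirely, while the logarithm is necessary on every irreducible chain. If transitions may be reordered, the loss becomes polynomial in the effective horizon, already for tabular TD(0).

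These results do not address time-varying step-sizes or the protection of an agent's whole cost function. We also leave open whether a master with bounded memory can attain the same leading constant.

## References

[1] Y. Zeng, Y. Lin, Y. Yang, and J. Liu, "Differentially private federated temporal difference learning," *IEEE Trans. Parallel Distrib. Syst.*, 2022, doi:10.1109/TPDS.2021.3133898.

[2] B. Balle, M. Gomrokchi, and D. Precup, "Differentially private policy evaluation," in *Proc. ICML*, 2016.

[3] B. Wang and N. Hegde, "Privacy-preserving Q-learning with functional noise in continuous spaces," in *Proc. NeurIPS*, 2019.

[4] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[5] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation," in *Proc. ICML*, 2023.

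[6] M. Henzinger, J. Upadhyay, and S. Upadhyay, "Almost tight error bounds on differentially private continual counting," in *Proc. SODA*, 2023.

[7] C. Harrison and E. Leeman, "Tight lower bounds for differentially private continual counting," 2026, arXiv:2609.17650.

[8] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[9] M. Henzinger, J. Upadhyay, and S. Upadhyay, "A unifying framework for differentially private sums under continual observation," 2023, arXiv:2307.08970.

[10] C. A. Choquette-Choo, K. Dvijotham, K. Pillutla, A. Ganesh, T. Steinke, and A. Thakurta, "Correlated noise provably beats independent noise for differentially private learning," 2023, arXiv:2310.06771.

[11] A. Nikolov, H. Tang, and J. Ullman, "Online matrix factorization, online private query release, and online discrepancy minimization," in *Proc. STOC*, 2026, arXiv:2605.08358.

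[12] A. Nikolov and H. Tang, "Private online release of adaptive linear queries," 2026, arXiv:2611.05602.

[13] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[14] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. FOCS*, 2015.

[15] R. E. Schapire and M. K. Warmuth, "On the worst-case analysis of temporal-difference learning algorithms," *Mach. Learn.*, vol. 22, 1996.

[16] R. Liu and A. Olshevsky, "Temporal difference learning as gradient splitting," 2020, arXiv:2010.14657.

[17] J. C. Willems, "Dissipative dynamical systems, part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[18] Y. Peng, "Near-minimax-optimal rates for asynchronous TD learning with Markovian data," 2026, arXiv:2609.38880.

[19] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. Roy. Statist. Soc. Ser. B*, vol. 84, 2022.

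[20] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," in *Proc. ICML*, 2015.
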